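# On the Spectral Gap of Coupled Semiautomata: a Two-Particle Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two permutation semiautomata that read the same random word drive a random walk on $S_N\times S_N$. Giapitzakis, Fountoulakis, Nichani and Lee showed that the probability of ending in the same state depends on one representation of this group, $\mathrm{std}\otimes\mathrm{std}$. We ask how much of the rest of the walk is determined by a single pair of states. Suppose that $N\ge5$ and that every letter acts as the identity or as a transposition. We prove that, parities aside, the spectral gap of the entire walk is within a universal constant of the gap of the chain on pairs of states. The alphabet and the letter frequencies are arbitrary. This extends Aldous' spectral gap theorem to coupled interchange processes, for which we show that exact equality fails. We also prove that the walk is slow only when one semiautomaton is slow or the two are nearly isomorphic. For $s$ semiautomata, the bound loses a factor $O(s)$ and nothing in $N$. As an application, an alphabet of the optimal size $\Theta(N)$ makes this class hard for Statistical Queries, even when each label reveals the whole permutation.

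## 1 Introduction

We study how quickly semiautomata with $N$ states become independent when they read a common random word. Our main objects are *transposition semiautomata*, in which each letter swaps two states or does nothing. Giapitzakis et al. (2025) proved Statistical Query (SQ) lower bounds with a random family of this kind. They view a pair of semiautomata as a walk on $S_N\times S_N$ and express the agreement of the final states through the Fourier coefficient at $\mathrm{std}\otimes\mathrm{std}$.

**Motivation: agreement vs. independence.** Agreement concerns one state of each semiautomaton, whereas the walk has $(N!)^2$ states and exponentially many irreducible representations. Two semiautomata might look independent on every pair of states while some other statistic keeps them correlated for much longer. With four states this can last forever. We ask whether it happens with more states:

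> *Does the chain on pairs of states determine the relaxation time of the whole coupled walk?*

For one semiautomaton, the corresponding statement is Aldous' conjecture, proved by Caputo, Liggett and Richthammer (2010). For two, a letter may swap different pairs of states on the two sides, and the correlation between the sides is what has to be understood.

**Contributions.** The answer is yes, up to a universal constant, for every $N\ge5$. Let $\gamma,\gamma'$ be the spectral gaps of the two state chains, and let $\theta$ be the gap of the chain on pairs of states. Let $\kappa$ be the slowest rate at which the two runs lose a matching between their states. Let $\mathrm{gap}$ be the gap of the coupled walk on the representations of dimension greater than one. We prove that

$$\mathrm{gap}\;\asymp\;\theta\;\asymp\;\min\{\gamma,\gamma',\kappa\},$$

with constants independent of $N$, of the alphabet and of the letter frequencies. The statement is false for $N=4$, and the equality $\mathrm{gap}=\theta$ is false for $N=5$.

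Next, we show that the joint walk of any $s$ permutation semiautomata has gap at least $1/(30s)$ times the smallest gap of a pair. This step allows arbitrary permutations.

Finally, we reduce the alphabet in the lower bound of Giapitzakis et al. from order $N^3\ln N$ to order $N$, which is optimal for transposition semiautomata. The word length remains $O(N^2\ln N)$, and the learner may be shown the final state from every initial state.

**Organization.** Section 2 reviews earlier work and Section 3 collects the facts we use. Section 4 treats pairs of semiautomata, Section 5 larger families, and Section 6 the SQ application. The longer proofs are outlined in the text and given in full in the appendices.

## 2 Related work

To our knowledge, no comparison between $\mathrm{gap}$ and $\theta$ with a factor independent of $N$ was known for general pairs of transposition semiautomata. The random family of Giapitzakis et al. is an easy special case. There every transposition acts on each side alone with comparable frequency, so the walk dominates two independent random transposition shuffles. In our setting there may be no letter that acts on one side alone.

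### 2.1 Aldous-type theorems

A transposition semiautomaton reading a random word is an interchange process. Caputo, Liggett and Richthammer (2010) proved that its gap equals that of one particle. This answers our question when no letter acts on both sides. Alon and Kozma (2018), Hermon and Salez (2019) and Alon (2026) prove comparison and mixing results for a single interchange process. Caputo, Quattropani and Sau (2026) study stochastic exchange models, where two-particle dynamics also enter the gap.

### 2.2 Random walks on products of groups

Answering a question of Lindenstrauss and Varjú, Salehi Golsefidy and Srinivas (2026) showed that a generating set of $\mathrm{SL}_2(\mathbb F_p)\times \mathrm{SL}_2(\mathbb F_p)$ of bounded size expands whenever both of its projections do. For symmetric groups, two generating sets can be almost conjugate, which is a further obstruction. Theorem 4.1 shows that for transpositions this and parity are the only ones, and it gives the gap up to a constant.

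Gowers and Viola (2019) showed that convolution turns a pairwise uniform distribution on $\mathrm{SL}_2(\mathbb F_q)^s$ into a nearly uniform one. Derksen, Lee and Viola (2024) reduced the number of convolutions to $s^{O(1)}$. Theorem 5.1 starts from a pairwise spectral gap instead of pairwise uniformity, and its loss does not depend on the group. Lubotzky and Shomroni (2026) construct expanding generating sets for powers of simple groups, whereas our generators are given.

Two of our tools come from mathematical physics. Replacing the coefficient matrix of a bipartite vector by its absolute value is the reflection argument of Lieb (1989). Bounding the energy of the square root of a particle density goes back to Hoffmann-Ostenhof and Hoffmann-Ostenhof (1977).

## 3 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_{\rm op}$ for the operator norm. We set $t_+=\max\{t,0\}$. The letters $c,C$ and the symbols $O,\Omega,\Theta,\asymp$ refer to universal positive constants.

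### 3.1 Semiautomata

The state set is $\mathcal Q=\{1,\dots,N\}$. Letters are drawn independently from a finite alphabet $\Sigma$ with probabilities $w_a$. A *permutation semiautomaton* assigns a permutation $\delta_a\in S_N$ to each letter. It is a *transposition semiautomaton* if each $\delta_a$ is a transposition or the identity.

Given $s$ such semiautomata, each letter defines an element $g_a\in S_N^s$. For a unitary representation $\Pi$ of $S_N^s$, define

$$M_\Pi=\sum_a w_a\Pi(g_a),\qquad \mathcal E(v)=\frac12\sum_a w_a\|\Pi(g_a)v-v\|^2,\qquad \lambda(\Pi)=\min_{\|v\|=1}\mathcal E(v).$$

We call $\mathcal E(v)$ the *energy* of $v$. For transposition semiautomata, $M_\Pi$ is Hermitian with largest eigenvalue $1-\lambda(\Pi)$. For a single semiautomaton we write $\gamma=\lambda(\mathrm{std})$.

### 3.2 Known results

**Fact 3.1** (Caputo, Liggett and Richthammer, 2010). *For one transposition semiautomaton and any unitary representation of $S_N$, we have $\mathcal E(v)\ge\gamma\|v-\bar v\|^2$, where $\bar v$ is the projection of $v$ onto the invariant vectors.*

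Applied to an indicator function, this shows that the letters crossing any nontrivial cut of $\mathcal Q$ have total probability at least $\gamma/2$.

**Fact 3.2** (Araki and Yamagami, 1981). *Matrices $X_1,X_2$ of the same shape satisfy*
$$\|(X_1X_1^*)^{1/2}-(X_2X_2^*)^{1/2}\|\le\sqrt2\,\|X_1-X_2\|.$$

**Fact 3.3** (Whitney, 1932). *Consider two connected simple graphs with at least five vertices. A bijection between their edge sets that preserves adjacency and non-adjacency is induced by an isomorphism of the graphs.*

**Fact 3.4** (Diaconis and Shahshahani, 1981). *Let $\rho$ be an irreducible representation of $S_N$ of dimension greater than one. The average of $\rho(\tau)$ over all transpositions is $rI$, where $|r|\le\frac{N-3}{N-1}$.*

## 4 The coupled walk and the two-particle chain

Fix transposition semiautomata with transitions $\delta_a$ and $\delta'_a$, and let $\gamma,\gamma'$ be their gaps. The letter $a$ acts on pairs of states by $g_a(x,y)=(\delta_ax,\delta'_ay)$. We call the resulting Markov chain on $\mathcal Q\times\mathcal Q$ the *two-particle chain*.

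**Definition 4.1.** The *coupled gap* and the *two-particle gap* are

$$\mathrm{gap}=\min\{\lambda(\Pi):\Pi\text{ irreducible},\ \dim\Pi>1\},\qquad \theta=\min\{\gamma,\gamma',\lambda(\mathrm{std}\otimes\mathrm{std})\}.$$

For $\pi\in S_N$, let $\kappa_\pi$ be the minimum of $\mathcal E(F)/\|F\|^2$ over nonzero functions $F$ on $\mathcal Q\times\mathcal Q$ supported on $\{(x,\pi x):x\in\mathcal Q\}$. The *separation rate* is $\kappa=\min_\pi\kappa_\pi$.

Start the two runs at $x$ and $\pi x$, with $x$ uniform. The probability that they stay matched by $\pi$ for $T$ steps decays like $(1-\kappa_\pi)^T$. Thus a small $\kappa$ means that the semiautomata are nearly isomorphic.

**Theorem 4.1** (Two particles determine the gap). *There is a universal constant $c>0$ such that any two transposition semiautomata with $N\ge5$ states satisfy*

$$c\min\{\gamma,\gamma',\kappa\}\;\le\;\mathrm{gap}\;\le\;\theta\;\le\;\tfrac54\min\{\gamma,\gamma',\kappa\}.$$

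*Proof outline.* Let $v$ be a unit vector in $\rho\otimes\rho'$ with energy much smaller than $\gamma$ and $\gamma'$. Facts 3.1 and 3.2 show that $v$, viewed as a matrix, has nearly flat singular values. We then distinguish two cases.

Suppose that transpositions act almost as scalars on one side. We attach to each state a positive operator that measures how far the transpositions at that state are from scalars. Evaluating these operators on both sides of $v$ gives a function on $\mathcal Q\times\mathcal Q$ with small energy. A letter that nearly fixes $v$ forces this function to have a peak, and there are at least $N/2$ peaks. Cutting off the background leaves a slow function of the two-particle chain.

Otherwise, a short word that acts trivially on exactly one side moves $v$ by a constant. The letters that nearly fix $v$ therefore satisfy the same short relations on both sides, and Fact 3.3 produces a matching $\pi$.

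Finally, we round a slow two-particle function to one supported on a matching. The details are in Appendix A. ∎

**Remark 4.1** (Parity). Fact 3.1 covers $\mathrm{sgn}\otimes\mathrm{triv}$ and $\mathrm{triv}\otimes\mathrm{sgn}$. Hence the ordinary spectral gap on $S_N\times S_N$ is $\min\{\mathrm{gap},2p\}$, where $p$ is the probability that a letter acts on exactly one side. In the construction of Giapitzakis et al., a letter that acts on both sides uses the same transposition. For any such pair $\kappa_{\rm id}\le p$, so the ordinary gap equals $\mathrm{gap}$.

The following examples, verified in Appendix B, show that the restriction on $N$ and a loss in the constant are both needed.

**Proposition 4.2.** *There is a pair of transposition semiautomata with $N=4$ and $\mathrm{gap}=0<\theta$. There is a pair with $N=5$ and $0<\mathrm{gap}\le\frac45\theta$.*

The separation rate can be bounded by counting disagreements. Let $D_\pi(x)$ be the probability of a letter with $\pi(\delta_ax)\ne\delta'_a(\pi x)$.

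**Lemma 4.3.** *For every $\pi$, we have $\kappa_\pi\ge\frac1{6N}\sum_x\min\{\gamma,D_\pi(x)\}$.*

*Proof.* Let $F$ be a unit minimizer. We may take $F\ge0$, since absolute values do not increase energy. Put $u(x)=F(x,\pi x)$. The moves that leave the matching give $\sum_xD_\pi(x)u(x)^2\le\kappa_\pi$.

Since $u(x)$ is the norm of row $x$ of $F$, the triangle inequality gives $\mathcal E(u)\le\kappa_\pi$. As $u$ is a nonnegative unit vector, it follows that $\gamma\sum_x(u(x)-N^{-1/2})^2\le2\kappa_\pi$. Now multiply $1/N\le2u(x)^2+2(u(x)-N^{-1/2})^2$ by $\min\{\gamma,D_\pi(x)\}$ and sum over $x$. ∎

## 5 From pairs to families

The definition of the coupled gap makes sense for any two permutation semiautomata. The next result holds in that generality.

**Theorem 5.1.** *Consider $s\ge2$ permutation semiautomata with $N\ge5$ states, and suppose that every pair has coupled gap at least $\Delta$. For every irreducible representation $\Pi$ of $S_N^s$ with $\dim\Pi>1$ and every unit vector $v$,*

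$$|\langle v,M_\Pi v\rangle|\le1-\frac{\Delta}{30s}.$$

*Proof outline.* Split the tensor factors into two parts, one slightly larger than the other. View $v$ as a matrix $X$ whose rows are indexed by the larger part. Then $(XX^*)^{1/2}$ involves only that part and has at most twice the energy of $v$. It has small relative rank, so it is far from the invariant vectors. Each such step nearly halves the number of semiautomata. See Appendix C. ∎

Let $\mu_T$ be the law on $S_N^s$ of the permutations computed by a random word of length $T$. Let $\bar\mu_T$ be its average over cosets of $A_N^s$. Under $\bar\mu_T$, the permutations are independent and uniform given their signs.

**Corollary 5.2.** *Consider $s\ge2$ transposition semiautomata with $N\ge5$ states, and suppose that every pair has two-particle gap at least $\theta$. Then*

$$|\mu_T(g)-\bar\mu_T(g)|\le e^{-c\theta T/s}\qquad\text{for all }g\in S_N^s.$$

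*Proof.* Theorems 4.1 and 5.1 give $\|M_\Pi\|_{\rm op}\le1-c\theta/s$ for irreducible $\Pi$ with $\dim\Pi>1$. In the Fourier inversion formula for $\mu_T(g)$, the one-dimensional representations sum to $\bar\mu_T(g)$. The others contribute at most $(N!)^{-s}\sum_\Pi(\dim\Pi)^2\|M_\Pi\|_{\rm op}^T$. ∎

**Remark 5.1.** Suppose that after $T$ letters all transition probabilities of the two-particle chain are within $1/N!$ of $N^{-2}$. Then $(1-\theta)^T\le N^2/N!$. Taking the trace of $M_{\rm std}$ gives $\theta\le 2/(N-1)$, so $\theta T=\Omega(N\ln N)$. By Corollary 5.2, after $CT$ letters $\mu_{CT}$ is within $1/N!$ of $\bar\mu_{CT}$ in total variation. At this precision, mixing both permutations takes only a constant factor longer than mixing a pair of states.

## 6 Statistical Query hardness

An SQ learner with tolerance $\tau$ receives expectations of $[-1,1]$-valued functions of an input and its label, up to error $\tau$. We use Theorem 6.1 of Giapitzakis et al. (2025). Suppose that $d$ concepts with labels in $\mathcal Y$ have pairwise agreement probabilities within $1/d$ of $1/|\mathcal Y|$. Then identifying the target takes, in the worst case, at least

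$$\frac{(d-1)(d\tau^2-|\mathcal Y|)}{2d(|\mathcal Y|-1)}\tag{1}$$

queries.

**Theorem 6.1.** *For every $N\ge5$ there is an alphabet of size $O(N)$ with the following property. For uniform words of length $T\ge CN^2\ln N$, identifying a transposition semiautomaton with tolerance $1/N!$ takes at least $N!/2$ queries. This holds when the label is the final state from a given uniform initial state, and also when it is the whole permutation computed by the word.*

*Proof.* We construct $d=(N!)^4$ semiautomata. Fix a bounded-degree expander on $\mathcal Q$. Each of its edges is a letter, which swaps its endpoints in every semiautomaton. For each state $x$, add $24$ further letters. In each semiautomaton, each of these acts as $(x\,z)$ for an independent uniform $z\ne x$. Then $|\Sigma|=O(N)$, and every semiautomaton has $\gamma=\Omega(1/N)$.

Fix two of the semiautomata and a permutation $\pi$, and condition on the second semiautomaton. A letter attached to $x$ satisfies $\pi(\delta_ax)=\delta'_a(\pi x)$ with probability at most $1/(N-1)$, independently of the other letters. Hence $D_\pi$ vanishes on at least $N/2$ states with probability at most $2^N(N-1)^{-12N}$.

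There are at most $N^{9N}$ choices of the pair and of $\pi$, and $2N^9<(N-1)^{12}$. So in some realization, every pair and every $\pi$ have $D_\pi\ge1/|\Sigma|$ on half of the states. Lemma 4.3 and Theorem 4.1 give $\theta=\Omega(1/N)$ for every pair.

All letters act as odd permutations, so the computed permutations lie in a fixed coset of $A_N$. By Corollary 5.2, for $C$ large, every pair is within $1/d$ in total variation of two independent uniform elements of that coset. Apply (1) with $|\mathcal Y|=N$ or $|\mathcal Y|=N!/2$. ∎

There are at most $N^{2|\Sigma|}$ transposition semiautomata. Any family of $N!$ of them therefore needs $|\Sigma|=\Omega(N)$.

## 7 Conclusion and future work

For transposition semiautomata with at least five states, the chain on pairs of states determines the relaxation time of the coupled walk, up to parity and a universal constant. Three questions remain.

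1. **Equality for many states:** Our constant is small and we have not optimized it. We know of no example with $N\ge6$ and $\mathrm{gap}<\theta$. Does equality hold for all large $N$?
2. **Larger families:** Can the factor $s$ in Theorem 5.1 be removed while keeping the constant independent of $N$?
3. **Other transitions:** Our proof uses that each letter moves at most two states. For arbitrary permutations, is the coupled gap comparable to the minimum of $\theta$ and the gaps of the two separate walks on $S_N$?

## References

- G. Alon. Spectral comparison on Specht modules and mixing of the interchange process. arXiv:2610.22151, 2026.
- G. Alon and G. Kozma. Comparing with octopi. arXiv:1811.10537, 2018.
- H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81, 1981.
- P. Caputo, T. M. Liggett and T. Richthammer. Proof of Aldous' spectral gap conjecture. *J. Amer. Math. Soc.* 23, 2010.
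- P. Caputo, M. Quattropani and F. Sau. Aldous' spectral gap phenomena in stochastic exchange models. arXiv:2609.10450, 2026.
- H. Derksen, C. H. Lee and E. Viola. Boosting uniformity in quasirandom groups: fast and simple. arXiv:2409.06932, 2024.
- P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* 57, 1981.
- G. Giapitzakis, K. Fountoulakis, E. Nichani and J. D. Lee. On the statistical query complexity of learning semiautomata: a random walk approach. arXiv:2510.04115, 2025.
- W. T. Gowers and E. Viola. Interleaved group products. *SIAM J. Comput.* 48, 2019.
- J. Hermon and J. Salez. The interchange process on high-dimensional products. arXiv:1905.02146, 2019.
- M. Hoffmann-Ostenhof and T. Hoffmann-Ostenhof. "Schrödinger inequalities" and asymptotic behavior of the electron density of atoms and molecules. *Phys. Rev. A* 16, 1977.
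- E. H. Lieb. Two theorems on the Hubbard model. *Phys. Rev. Lett.* 62, 1989.
- A. Lubotzky and Y. Shomroni. Expansion in powers of simple groups of Lie type. arXiv:2611.21492, 2026.
- A. Salehi Golsefidy and S. Srinivas. Random walks on direct products of groups. *J. Eur. Math. Soc.* 28, 2026.
- H. Whitney. Congruent graphs and the connectivity of graphs. *Amer. J. Math.* 54, 1932.

## Appendix A: Proof of Theorem 4.1

Put $\gamma_0=\min\{\gamma,\gamma'\}$. We may assume $\gamma_0>0$, since otherwise all terms in the theorem vanish. Fix

$$K=400^2,\qquad q_0=\frac1{2K^2},$$

and let $\alpha>0$ be a universal constant that is sufficiently small in terms of these. We will use the following consequence of Cauchy–Schwarz. If a function $F$ with mean $\bar F$ is supported on at most a fraction $t$ of its domain, then

$$\|F-\bar F\|^2\ge(1-t)\|F\|^2.\tag{2}$$

In Sections A.1–A.4, $\Pi=\rho\otimes\rho'$ is irreducible with $\dim\Pi>1$, and $v$ is a unit vector with

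$$\varepsilon:=\mathcal E(v)\le\alpha^2\gamma_0.$$

We take $\rho,\rho'$ real orthogonal, of dimensions $d,d'$, and $v$ real. Write $\eta_a=\|\Pi(g_a)v-v\|$, so that $\sum_aw_a\eta_a^2=2\varepsilon$.

### A.1 A slow vector has flat singular values

Identify $v$ with a $d\times d'$ matrix $X$, on which $(g,g')$ acts by $X\mapsto\rho(g)X\rho'(g')^\top$. Put

$$Y=(XX^\top)^{1/2},\qquad U=I/\sqrt d,\qquad Z=Y-U.$$

Every $d\times d$ matrix $B$ satisfies $\|(B\otimes I)v\|=\|BX\|=\|BY\|$. Hence

$$\big|\,\|(B\otimes I)v\|-\|BU\|\,\big|\le\|BZ\|.\tag{3}$$

Primes denote the same objects on the second side, starting from $Y'=(X^\top X)^{1/2}$.

**Lemma A.1.** *We have $\|\rho(\delta_a)Z\rho(\delta_a)^\top-Z\|\le\sqrt2\,\eta_a$ and $\|Z\|\le2\alpha$, and likewise for $Z'$. Moreover $d,d'>1$.*

*Proof.* The first bound is Fact 3.2 applied to $X$ and its image under $g_a$. It shows that $Y$ has energy at most $2\varepsilon$ under conjugation. By Schur's lemma, the invariant matrices are the multiples of $U$. Let $t=\langle Y,U\rangle\in[0,1]$. Fact 3.1 gives $1-t^2\le2\alpha^2$, so $\|Z\|^2=2-2t\le4\alpha^2$.

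If $d'=1$, then $d\ge2$ and $Y$ has rank one. This gives $t=1/\sqrt d$, contradicting $1-t^2\le2\alpha^2$. The second side is symmetric. ∎

Let $\tilde\rho$ be whichever of $\rho$ and $\rho\otimes\mathrm{sgn}$ has nonnegative character on transpositions. For a transposition $\tau$ and a state $x$, define

$$P_\tau=\frac{I-\tilde\rho(\tau)}2,\qquad n_x=\frac1{N-1}\sum_{z\ne x}P_{(x\,z)},\qquad q=\frac{\operatorname{Tr}P_\tau}d.$$

Each $P_\tau$ is an orthogonal projection. By Fact 3.4, $q=(1-|r|)/2$ lies in $[\frac1{N-1},\frac12]$. The quantities in the theorem are symmetric in the two semiautomata, so we assume from now on that $q'\le q$.

**Lemma A.2.** *The operators $n_x$ satisfy $0\preceq n_x\preceq I$ and $\rho(g)n_x\rho(g)^\top=n_{gx}$. Moreover,*

$$\sum_xn_x=NqI,\qquad P_{(x\,y)}\preceq5(n_x+n_y).$$

*Proof.* The first two statements follow from the definition, and the sum follows from Fact 3.4. For $z\notin\{x,y\}$ we have $(x\,y)=(x\,z)(y\,z)(x\,z)$. Thus every vector $u$ satisfies

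$$\|P_{(x\,y)}u\|\le2\|P_{(x\,z)}u\|+\|P_{(y\,z)}u\|.$$

Cauchy–Schwarz gives $P_{(x\,y)}\preceq5(P_{(x\,z)}+P_{(y\,z)})$. Summing over $z$ yields $(N+8)P_{(x\,y)}\preceq5(N-1)(n_x+n_y)$. ∎

### A.2 The case $q'\le q_0$

For a vector $u$ in $\rho\otimes\rho'$, define a function on $\mathcal Q\times\mathcal Q$ by

$$G_u(x,y)=q^{-1/2}\,\|(n_x\otimes n'_y)^{1/2}u\|,$$

and let $G=G_v$.

**Lemma A.3.** *We have $\|G\|^2=N^2q'$ and $\|G\circ g_a-G\|\le2\sqrt N\,\eta_a$. In particular, $\mathcal E(G)\le4N\varepsilon$.*

*Proof.* The norm follows from Lemma A.2. Since $g_a$ is an involution, that lemma also gives $G\circ g_a=G_{\Pi(g_a)v}$. Put $u=\Pi(g_a)v-v$. The triangle inequality gives $|G\circ g_a-G|\le G_u$ pointwise. The left side vanishes outside the at most two rows moved by $\delta_a$ and the at most two columns moved by $\delta'_a$. For each row and each column,

$$\sum_yG_u(x,y)^2=\frac{Nq'}q\langle u,(n_x\otimes I)u\rangle\le N\eta_a^2,\qquad \sum_xG_u(x,y)^2=N\langle u,(I\otimes n'_y)u\rangle\le N\eta_a^2.$$

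Adding the four contributions proves the claim. ∎

Put $h(x)=q^{-1/2}\|n_x^{1/2}Z\|$. Lemmas A.1 and A.2, together with $q\ge1/N$, give

$$\sum_xh(x)^2\le4\alpha^2N,\qquad |h(\delta_ax)-h(x)|\le\sqrt{2N}\,\eta_a.\tag{4}$$

**Lemma A.4** (Peaks). *Suppose $q'\le q_0$. For at least $N/2$ states $x$, we have $h(x)\le5\alpha$ and $\max_yG(x,y)\ge1/25$.*

*Proof.* Among the letters with $\delta_ax\ne x$, let $a(x)$ minimize $\eta_a$. These letters have total probability at least $\gamma/2$, and each letter moves at most two states. Therefore

$$\frac\gamma2\sum_x\eta_{a(x)}^2\le2\sum_aw_a\eta_a^2=4\varepsilon.$$

With (4), this gives $\sum_x\big(h(x)^2+N\eta_{a(x)}^2\big)\le12\alpha^2N$. So at least $N/2$ states satisfy $h(x)\le5\alpha$ and $\sqrt N\eta_{a(x)}\le5\alpha$.

Fix such a state. Write $a=a(x)$, $\delta_a=(x\,x')$ and $P=P_{(x\,x')}$. We have $\eta_a\le5\alpha\sqrt q$, and (4) gives $h(x')\le13\alpha$. By Lemma A.2,

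$$\|PZ\|^2\le5q\big(h(x)^2+h(x')^2\big)\le(32\alpha)^2q.$$

Since $\|PU\|=\sqrt q$, inequality (3) yields

$$(1-32\alpha)\sqrt q\le\|(P\otimes I)v\|\le(1+32\alpha)\sqrt q.\tag{5}$$

Let $P'=P'_{\delta'_a}$ if $\delta'_a$ is a transposition, and $P'=0$ otherwise. The primed version of (3) gives $\|(I\otimes P')v\|\le\sqrt{q_0}+2\alpha$. Now

$$\Pi(g_a)=\pm(I-2P)\otimes(I-2P'),$$

and the component of $v$ in the $(-1)$-eigenspace of this operator has norm $\eta_a/2$. If the sign were negative, that eigenspace would contain the range of $(I-P)\otimes(I-P')$. We would get

$$1\le\frac{\eta_a}2+\|(P\otimes I)v\|+\|(I\otimes P')v\|\le\frac1{\sqrt2}+\sqrt{q_0}+O(\alpha),$$

which is false. So the sign is positive, and the eigenspace contains the range of $P\otimes(I-P')$. By (5),

$$\|(P\otimes P')v\|\ge(1-32\alpha)\sqrt q-\frac{\eta_a}2\ge\frac{\sqrt q}2.$$

In particular, $\delta'_a$ is a transposition $(y\,y')$. Lemma A.2 gives

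$$P\otimes P'\preceq25\,(n_x+n_{x'})\otimes(n'_y+n'_{y'}).$$

Hence $G\ge1/20$ at one of the four points of $\{x,x'\}\times\{y,y'\}$. If this point lies in row $x'$, then $g_a$ moves it to row $x$. By Lemma A.3, the value of $G$ changes by at most $10\alpha$, so it remains at least $1/25$. ∎

**Lemma A.5.** *If $q'\le q_0$, then $\theta\le40000\,\varepsilon$.*

*Proof.* Let $F=(G-1/50)_+$. Truncation does not increase energy, so $\mathcal E(F)\le4N\varepsilon$. Lemma A.4 gives $\|F\|^2\ge N/5000$. The support of $F$ has at most $2500\|G\|^2=2500N^2q'\le N^2/2$ points.

The functions on $\mathcal Q\times\mathcal Q$ form the representation $(\mathrm{triv}\oplus\mathrm{std})\otimes(\mathrm{triv}\oplus\mathrm{std})$. Thus $\mathcal E(F)\ge\theta\|F-\bar F\|^2$, which is at least $\theta\|F\|^2/2$ by (2). ∎

### A.3 The case $q'>q_0$

**Lemma A.6.** *If $q'>q_0$, then $\kappa\le128\,\varepsilon/q_0$.*

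*Proof.* Call a permutation *small* if it is a transposition, a $3$-cycle or a product of two disjoint transpositions. Put $\ell(g)=\|(I-\rho(g))U\|$. This function is conjugation invariant and subadditive, and $\ell(g)^2=2-2\operatorname{Tr}\rho(g)/d$.

We first show that $\ell(g)\ge\sqrt q$ for small $g$. For a transposition, $\ell^2=2(1-r)\ge4q$. For independent uniform transpositions $\tau,\tau'$, Fact 3.4 gives

$$\mathbb E\,\ell(\tau\tau')^2=2(1-r^2)\ge4q.$$

So $\ell\ge2\sqrt q$ on at least one of the two remaining classes. Since $N\ge5$, an element of either class is a product of two elements of the other. Hence $\ell\ge\sqrt q$ on both.

Suppose a word $a_1\cdots a_j$ acts as $(g,\mathrm{id})$ with $g$ small. The triangle inequality and (3) give

$$\sum_{i\le j}\eta_{a_i}\ge\|((I-\rho(g))\otimes I)v\|\ge\sqrt{q_0}-4\alpha\ge\frac{\sqrt{q_0}}2.$$

The same holds for $(\mathrm{id},g)$. Let $\Sigma_0=\{a:\eta_a<\sqrt{q_0}/8\}$. No word of length at most four over $\Sigma_0$ has either form.

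It follows that a letter of $\Sigma_0$ acts on both sides or on neither. Let $a,b\in\Sigma_0$ act on both. The product $\delta_a\delta_b$ has order $1$, $2$ or $3$ according as the two transpositions are equal, disjoint or adjacent. The product $\delta'_a\delta'_b$ has the same order. Otherwise, raising $ab$ to the smaller order would give a forbidden word.

Thus $\delta_a\mapsto\delta'_a$ is a well-defined bijection between the edge sets of two graphs on $\mathcal Q$, and it preserves adjacency and non-adjacency. By Markov's inequality, the letters outside $\Sigma_0$ have total probability at most $128\varepsilon/q_0<\gamma_0/2$. Every nontrivial cut therefore contains a letter of $\Sigma_0$, so both graphs are connected.

Fact 3.3 gives $\pi\in S_N$ with $\pi\delta_a\pi^{-1}=\delta'_a$ for all $a\in\Sigma_0$. The indicator $F$ of $\{(x,\pi x)\}$ is fixed by these letters. Every other letter satisfies $\frac12\|F\circ g_a-F\|^2\le\|F\|^2$. Hence $\kappa_\pi\le128\varepsilon/q_0$. ∎

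### A.4 Rounding to a matching

**Lemma A.7.** *If $\rho=\rho'=\mathrm{std}$, then $\kappa=O(\varepsilon)$.*

*Proof.* Here $q=q'=1/(N-1)$. By Lemma A.6 we may assume $q\le q_0$, that is, $N-1\ge2K^2$. The implied constants below do not depend on $\alpha$.

*Step 1: making $G$ sparse.* Let $R(x)$ and $R'(y)$ be the norms of the rows and columns of $G$. Then

$$R(x)=\sqrt N\,\|n_x^{1/2}Y\|\le\sqrt{Nq}\,(1+h(x))\le2(1+h(x)),$$

and similarly $R'(y)\le2(1+h'(y))$. Lemma A.4 provides at least $N/2$ peaks in distinct rows, each with $G\ge1/25$ and $R\le4$.

By the primed version of (4), the columns with $h'(y)>1$ have total squared norm at most $64\alpha^2N$. They therefore contain at most $N/4$ peaks, which we discard. Define

$$G_1(x,y)=\Big(G(x,y)-\frac{R(x)+R'(y)}{400}\Big)_+.$$

This function has at most $K$ nonzero entries in each row and column. It is at least $1/50$ on the remaining peaks.

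*Step 2: three functions of small energy.* For $x\ne x'$ and $y\ne y'$, put

$$H(x,x')=\max_y\min\{G_1(x,y),G_1(x',y)\},\qquad H'(y,y')=\max_x\min\{G_1(x,y),G_1(x,y')\}.$$

Letters act on $H$ through $(\delta_a,\delta_a)$ and on $H'$ through $(\delta'_a,\delta'_a)$. Also put

$$F(x,y)=\Big(G_1(x,y)-\max_{x'\ne x}G_1(x',y)-\max_{y'\ne y}G_1(x,y')\Big)_+.$$

The maps sending $G$ to $H$, $H'$ and $F$ commute with the group action. They are $6$-Lipschitz from the Euclidean norm to the supremum norm. By Lemma A.3, the letter $a$ changes each entry of these functions by at most $12\sqrt N\eta_a$.

Each function has at most $K^2$ nonzero entries per row and column, and a letter affects at most two rows and two columns. So at most $8K^2$ entries change, and all three energies are $O(N\varepsilon)$.

*Step 3: most peaks survive.* The function $H$ is supported on at most $K^2N\le N(N-1)/2$ ordered pairs of distinct states. The group $S_N$ is transitive on such pairs. Fact 3.1 and (2) therefore give

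$$\|H\|^2\le2\mathcal E(H)/\gamma=O(\alpha^2N).$$

The same bound holds for $H'$.

A remaining peak $(x,y)$ has $F(x,y)\ge1/150$ unless $H(x,x')>1/150$ for some $x'$, or $H'(y,y')>1/150$ for some $y'$. Each row contains at most one such peak and each column at most $K$. So there are $O(\alpha^2N)$ exceptions, which is at most $N/8$ for small $\alpha$. Hence $\|F\|^2=\Omega(N)$.

Finally, $F$ has at most one nonzero entry in each row and column. Its support lies in the graph of some permutation, and so $\kappa\le\mathcal E(F)/\|F\|^2=O(\varepsilon)$. ∎

### A.5 Completing the proof

The inequality $\mathrm{gap}\le\theta$ holds by definition. The graph of a permutation occupies a fraction $1/N\le1/5$ of $\mathcal Q\times\mathcal Q$, so (2) gives $\kappa\ge\frac45\theta$. Together with $\theta\le\gamma_0$, this proves the upper bounds.

If $\mathrm{gap}>\alpha^2\gamma_0$, then $\mathrm{gap}>\alpha^2\theta$. Otherwise, apply Lemma A.5 or Lemma A.6 to a vector attaining the gap, and use $\theta\le\frac54\kappa$. In all cases $\theta=O(\mathrm{gap})$.

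Similarly, either $\theta>\alpha^2\gamma_0$, or $\theta$ is attained in $\mathrm{std}\otimes\mathrm{std}$ and Lemma A.7 gives $\kappa=O(\theta)$. Therefore $\min\{\gamma_0,\kappa\}=O(\theta)=O(\mathrm{gap})$. ∎

## Appendix B: Proof of Proposition 4.2

**Four states.** Take one letter for each transposition $\tau\in S_4$. Let it act as $(\tau,\bar\tau)$, where $\bar\tau$ swaps the two states fixed by $\tau$.

The product $\tau\bar\tau$ lies in the Klein four-group, which is the kernel of the two-dimensional representation $(2,2)$. So $\tau$ and $\bar\tau$ have the same orthogonal matrix in that representation. The identity matrix is then a fixed vector in $(2,2)\otimes(2,2)$, and $\mathrm{gap}=0$.

The group $\Gamma$ generated by the letters projects onto both factors. It is not the graph of an automorphism, because the generators $(1\,2),(1\,3),(1\,4)$ are paired with transpositions that all fix $1$. Hence $\{g:(\mathrm{id},g)\in\Gamma\}$ is a nontrivial normal subgroup of $S_4$, and so it is transitive. It follows that $\Gamma$ is transitive on pairs of states, and $\theta>0$.

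**Five states.** We use unnormalized weights, since scaling does not affect $\mathrm{gap}/\theta$. Give the six letters above weight $W$. Add the letters $((x\,5),\mathrm{id})$ and $(\mathrm{id},(x\,5))$ for $x\le4$, each with weight $1$. The energy is the quadratic form of $WL_0+L_1$, where

$$L_0=\sum_\tau\big(1-(\tau,\bar\tau)\big),\qquad L_1=J\otimes1+1\otimes J,\qquad J=4-\sum_{x\le4}(x\,5).$$

Since $J$ commutes with $S_4$, the positive semidefinite operators $L_0$ and $L_1$ commute.

On functions of a pair of states, $\ker L_0$ consists of the functions that depend only on which coordinates equal $5$. On this space $L_1$ has eigenvalues $0,5,5,10$. Hence $\theta=5$ for large $W$.

The Jucys–Murphy element $\sum_{x\le4}(x\,5)$ acts on the constituent $(2,2)$ of $(3,2)$ by the content of the removed box, which is $2$. So $J=2$ on that constituent. The fixed vector from the four-state example, placed in $(3,2)\otimes(3,2)$, has eigenvalue $4$. Thus $\mathrm{gap}\le\frac45\theta$, and $\mathrm{gap}>0$ by Theorem 4.1. ∎

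## Appendix C: Proof of Theorem 5.1

We work over $\mathbb C$. The *support* of an irreducible representation $\Pi=\bigotimes_m\rho_m$ of $S_N^s$ is $S=\{m:\dim\rho_m>1\}$. For a unit vector $v$, put

$$\bar{\mathcal E}(v)=\sum_aw_a\big(1-|\langle v,\Pi(g_a)v\rangle|\big).$$

Then $\bar{\mathcal E}(v)\le\mathcal E(v)$ and $|\langle v,M_\Pi v\rangle|\le1-\bar{\mathcal E}(v)$. Let $\beta_t$ be the minimum of $\bar{\mathcal E}$ over all irreducible representations with $1\le|S|\le t$. We must show that $\beta_s\ge\Delta/(30s)$.

For $m\in S$, the restriction of $\rho_m$ to $A_N$ is either irreducible or the sum of two inequivalent constituents, which odd permutations exchange. Let $e_m$ be the dimension of a constituent. The constituents are nontrivial and $A_N$ is nonabelian simple, so $e_m\ge3$.

**The reflection step.** Write $S=A\sqcup B$, where $|A|>|B|$ and $A$ contains the indices with the largest $e_m$. Let $z$ range over the choices of one constituent for each $m\in S$. The space of $\Pi$ is the orthogonal sum of blocks $V_{z,A}\otimes V_{z,B}$, whose two factors have dimensions $e_A=\prod_{m\in A}e_m$ and $e_B=\prod_{m\in B}e_m$.

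View the component of $v$ in block $z$ as an $e_A\times e_B$ matrix $X_z$. Define the unit vector

$$Y(v)=\big((X_zX_z^*)^{1/2}\big)_z\ \in\ \mathcal W=\bigoplus_z\operatorname{End}(V_{z,A}).$$

The group $S_N^s$ acts unitarily on $\mathcal W$ by permuting the blocks and conjugating by $\bigotimes_{m\in A}\rho_m$. The map $Y$ is equivariant, and multiplying $v$ by a phase does not change it. Applying Fact 3.2 in each block gives

$$\|Y(\Pi(g_a)v)-Y(v)\|^2\le2\min_{|\omega|=1}\|\Pi(g_a)v-\omega v\|^2=4\big(1-|\langle v,\Pi(g_a)v\rangle|\big).$$

Therefore $\mathcal E(Y(v))\le2\bar{\mathcal E}(v)$.

The one-dimensional constituents of $\mathcal W$ span its $A_N^s$-invariant vectors. By Schur's lemma, these are the vectors that are scalar in each block. Each block $Y_z$ has rank at most $e_B$. So the projection of $Y(v)$ onto these vectors has squared norm

$$\sum_z\frac{(\operatorname{Tr}Y_z)^2}{e_A}\le\frac{e_B}{e_A}\le3^{-(|A|-|B|)}.$$

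The copies of $A_N$ indexed outside $A$ act trivially on $\mathcal W$. Every other constituent of $\mathcal W$ thus has nonempty support contained in $A$. Energy is additive over constituents, and so

$$2\bar{\mathcal E}(v)\ge\big(1-3^{-(|A|-|B|)}\big)\beta_{|A|}.\tag{6}$$

**The base case.** If $|S|\le2$, take $A=S$ and $B=\emptyset$. The factors $S_N$ outside $S$ now act trivially on $\mathcal W$, so $\mathcal W$ is a representation of the group of one pair. The same argument gives (6) with $\Delta$ in place of $\beta_{|A|}$. Hence $\beta_2\ge\Delta/3$.

**The recursion.** Let $j_i=\lceil i/2\rceil$, $s_0=2$ and $s_i=2s_{i-1}-j_i$. Since $\sum_{i\ge1}j_i2^{-i}=4/3$, we have $s_i\ge\frac23\,2^i$. If $s_{i-1}<|S|\le s_i$, apply (6) with $|A|=s_{i-1}$. Then $|A|-|B|\ge j_i$, and therefore

$$\beta_{s_i}\ge\tfrac12\big(1-3^{-j_i}\big)\beta_{s_{i-1}}.$$

Since $\prod_{j\ge1}(1-3^{-j})^2>3/10$, we obtain $\beta_{s_i}\ge2^{-i}\Delta/10$. The least $i$ with $s_i\ge s$ satisfies $2^i<3s$. Hence $\beta_s\ge\Delta/(30s)$. ∎
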